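\documentclass{amsart}
\usepackage[letterpaper,margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\PR}{\mathrm{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Ric}{\mathcal{R}}
\newcommand{\ESS}{\textsc{ess}}

\begin{document}

\title[Time-uniform consistency of the ensemble Kalman particle filter]{Time-uniform consistency of the adaptive ensemble Kalman particle filter in detectable linear Gaussian models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The ensemble Kalman particle filter of Frei and K\"unsch interpolates between the particle filter ($\gamma=0$) and the ensemble Kalman filter ($\gamma=1$). Its authors proved consistency for one update of an independent Gaussian sample with fixed $\gamma$. We prove an error bound of the optimal order $N^{-1/2}$ in the ensemble size $N$, uniformly over all update cycles. It holds in every detectable linear Gaussian model with nondegenerate noise, stable or not, for data generated by the model or with bounded innovations. The parameter may be chosen from $[0,\gamma_*]\cup\{1\}$, $\gamma_*<1$, by any rule that keeps the effective sample size above a fixed fraction of $N$. The filter uses the untapered sample covariance and multinomial, residual or stratified resampling. The condition on the effective sample size cannot be dropped: in a scalar model, the filter diverges almost surely for every fixed $\gamma\in(0,1)$ and every $N\ge2$.
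\end{abstract}

\maketitle

\section{Introduction}

A Monte Carlo filter carries a sample of states through a long sequence of propagation and update steps. Each update receives the errors of all earlier ones, and unstable dynamics amplify these errors between observations. Accuracy of a single update therefore says little about a filter that runs for thousands of cycles. What is needed is an error bound that does not deteriorate with time.

The ensemble Kalman particle filter of \citet{FK} assimilates a power $\gamma$ of the likelihood by an ensemble Kalman update, and the remaining power by weighting and resampling. Localized versions have been developed for weather prediction \citep{RK,RLK}. Theorem~1 of \citet{FK} states that one update with fixed $\gamma$, applied to an independent Gaussian sample, converges weakly to the posterior. It gives no rate. It also does not describe the filter as it is used, because after the first cycle the sample is neither independent nor Gaussian, and because $\gamma$ is normally computed from the sample.

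More is known at the two endpoints. For the ensemble Kalman filter, convergence over a finite horizon is due to \citet{LMT} and \citet{MCB}; see \citet{JBHM} for an extension to transport filters. Time-uniform estimates were obtained by \citet{DH} in one dimension, and by \citet{DNR} for the sample covariance and gain in several dimensions. \citet{CSW} treat square root filters for hyperbolic detectable systems without system noise, and \citet{HPS} treat the mean field limit. The time-uniform results for finite ensembles use a closed recursion for the sample covariance, which is lost once particles are weighted. For particle filters, time-uniform bounds are classical under strong mixing \citep{DG}. On noncompact spaces there are results on time averages \citep{vH}, on asymptotic variances \citep{Wh}, and recently at the rate $N^{-1/2}$ for time-homogeneous models \citep{DGJ}. These assume ergodicity or a drift condition for the state. \citet{KSW} analyse another weighted ensemble Kalman filter by propagating importance sampling errors from cycle to cycle. We know of no time-uniform result for the filter of Frei and K\"unsch with $0<\gamma<1$.

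This article gives such a result for detectable linear Gaussian models with nondegenerate noise. We assume that $\gamma$ is either equal to one or bounded away from one, and that it keeps the effective sample size above $\tau N$. The grid search proposed by \citet{FK} has both properties. With conditionally independent resampling and no tapering, the errors of the mean, the covariance and the filter distribution are then of order $N^{-1/2}$ in every $L^p$. Time enters the bound only through a discounted sum of the innovations of the exact Kalman filter. The constants depend on the model, including its dimension. We also show that the analogous statement for fixed $\gamma\in(0,1)$ is false.

Section~\ref{sec:setting} describes the model and the algorithm. Section~\ref{sec:main} states the consistency theorem. Section~\ref{sec:gamma} explains how the choice of $\gamma$ stabilizes the ensemble, and Section~\ref{sec:example} gives the example of divergence. Open questions are collected in Section~\ref{sec:outlook}. All proofs are in the appendix.

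\section{Setting, notation and background}\label{sec:setting}

The state $x_t\in\R^q$ and the observations $y_t\in\R^r$ satisfy
\[
x_t=Ax_{t-1}+\xi_t,\qquad y_t=Hx_t+\epsilon_t,\qquad t\ge1,
\]
where $H\neq0$, $x_0$ is Gaussian, $\xi_t\sim\N(0,\Sigma)$, $\epsilon_t\sim\N(0,R)$, and all these variables are independent. The forecast distribution is $\pi_t^p=\N(m_t,P_t)$ and the filter distribution is $\pi^u_t$. Both are given by the Kalman recursions, with gain $K(P)=PH'(HPH'+R)^{-1}$ and innovations $\iota_t=y_t-Hm_t$. Unless stated otherwise, the observations are an arbitrary fixed sequence, and probabilities refer to the randomness of the algorithm.

The forecast ensemble $(x_{t,j})_{j\le N}$ has empirical distribution $\mu_t$. We write $\bar x_t$ and $\hat P_t$ for the mean and covariance of $\mu_t$. The first ensemble is an independent sample from $\pi_1^p$. Dropping the index $t$, the update of \citet{FK} with parameter $\gamma\in(0,1)$ computes
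\[
\tilde x_j=x_j+K(\gamma\hat P)(y-Hx_j),\qquad Q=\gamma^{-1}K(\gamma\hat P)RK(\gamma\hat P)',\qquad \tilde K=K((1-\gamma)Q),
\]
and forms the mixture
\begin{equation}\label{eq:mix}
\hat\pi^u=\sum_{j=1}^N\alpha_j\,\N\big(\tilde x_j+\tilde K(y-H\tilde x_j),\,(I-\tilde KH)Q\big).
\end{equation}
The weights $\alpha_j$ sum to one and are proportional to the density of $\N(H\tilde x_j,HQH'+R/(1-\gamma))$ at $y$. The cases $\gamma=0$ and $\gamma=1$ are defined by continuity. Next, indices $I(1),\dots,I(N)$ are drawn, and the updated particles $x^u_{t,j}$ are sampled independently from the components $I(j)$. Their empirical distribution is $\mu_t^u$. Finally $x_{t+1,j}=Ax^u_{t,j}+\xi_{t+1,j}$, with independent $\N(0,\Sigma)$ noise.

Let $\F_t$ be generated by the run of the algorithm up to the forecast ensemble at time $t$, with $\F_0$ trivial. We make three assumptions.

\begin{itemize}
\item[(A1)] $\Sigma$ and $R$ are positive definite, and $(A,H)$ is detectable: $A-DH$ has spectral radius less than one for some matrix $D$.
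\item[(A2)] Given $\F_t$, the indices drawn at time $t$ are independent, and the expected number of them equal to $i$ is $N\alpha_{t,i}$.
\item[(A3)] There are $\tau,\gamma_*\in(0,1)$ such that, for all $t$, the parameter $\gamma_t$ is $\F_t$-measurable, lies in $[0,\gamma_*]\cup\{1\}$, and gives $\ESS_t=1/\sum_j\alpha_{t,j}^2\ge\tau N$.
\end{itemize}

Under (A1) the Kalman covariances are bounded in $t$ for each initial covariance \citep{AM}. No stability of $A$ is required. Assumption (A2) covers multinomial, residual and stratified resampling, but not systematic resampling. Assumption (A3) can always be met, because $\gamma=1$ gives equal weights. It holds for the effective sample size rule of \citet[Section~4.2]{FK}, which searches over the multiples of $1/15$. It does not require $\ESS$ to be monotone in $\gamma$.

We write $|\cdot|$ for Euclidean and operator norms, $|x|_E^2=x'E^{-1}x$, $\preceq$ for the order of symmetric matrices, $\Delta_x$ for a point mass, and $\nu(h)=\int h\,d\nu$. For a random vector or matrix, $\|X\|_p=(\Ex|X|^p)^{1/p}$. Distributions are compared in the norm
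\[
\|\nu\|_*=\sup\{|\nu(h)|:\ \text{all partial derivatives of $h$ of order $0,\dots,q$ are bounded by }1\}.
\]
Convergence of probability measures in this norm implies weak convergence.

\section{Consistency over many cycles}\label{sec:main}

\subsection{A closed form of the update}
The algorithm is equivariant under linear changes of coordinates, so we may take $R=I$. The update then depends on $\gamma$ through a single matrix.

\begin{lemma}\label{lem:form}
Let $R=I$ and $\gamma\in[0,1]$, and put
\[
S=H\hat PH',\quad G=K(\hat P),\quad W=(1-\gamma)\{(1-\gamma)I+\gamma(I+S)^2\}^{-1},\quad L=G(I-W).
\]
Then $0\preceq W\preceq I$. The $j$th component of \eqref{eq:mix} is $\N(x_j+L(y-Hx_j),G(I-W)G')$, and
\[
\alpha_j\propto\omega(x_j),\qquad \omega(x)=\exp\{-\tfrac12(y-Hx)'W(y-Hx)\}.
\]
\end{lemma}

This is a state space version of the ensemble space formulas of \citet{RLK}. It allows us to read the update in the reverse order, as a particle step with observation precision $W$ followed by an ensemble Kalman step with precision $I-W$.

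The lemma also shows that components of $y$ orthogonal to the range of $H$ have no effect. In Section~\ref{sec:gamma} and in the proof of Theorem~\ref{thm:main} we therefore assume, without loss of generality, that
\begin{equation}\label{eq:normal}
\Sigma=I,\qquad R=I,\qquad H\text{ has full row rank}.
\end{equation}

\subsection{The time-uniform error bound}

\begin{theorem}\label{thm:main}
Assume (A1)--(A3) and let $p\ge1$. There are $C,N_0<\infty$ and $\rho\in(0,1)$, depending only on the model, $\tau$, $\gamma_*$ and $p$, such that for all $N\ge N_0$, all observation sequences and all $t\ge1$,
\begin{align*}
\|\hat P_t-P_t\|_p&\le CN^{-1/2},\\
\|\bar x_t-m_t\|_p+\big\|\,\|\hat\pi^u_t-\pi^u_t\|_*\big\|_p+\big\|\,\|\mu^u_t-\pi^u_t\|_*\big\|_p&\le C\,b_t\,N^{-1/2},
\end{align*}
where $b_t=1+\sum_{s=1}^t\rho^{t-s}|\iota_s|$.
\end{theorem}

The bound is uniform in time whenever the innovations are bounded. If the observations are generated by the model, independently of the random numbers of the algorithm, then the $\iota_t$ are centred Gaussian with bounded covariance. Hence $\sup_t\|b_t\|_p<\infty$, and after averaging over the observations all four errors are at most $CN^{-1/2}$ for all $t$.

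The rate cannot be improved. The mean $\bar x_t$ contains the average of $N$ fresh noise variables, so $\Ex|\bar x_t-m_t|^2\ge\operatorname{tr}(\Sigma)/N$. Since the system noise smooths bounded test functions, the bound for $\hat\pi_t^u$ also gives a total variation bound of the same order between the propagated mixture and $\pi^p_{t+1}$.

Theorem~1 of \citet{FK} follows from the case $t=1$. After restricting to the support of the prior and centring, take $A=0$ and let $\Sigma$ be the prior covariance; if $H$ vanishes on the support, the update does nothing. For fixed $\gamma$ and $y$, Lemma~\ref{lem:form} and the law of large numbers show that $\ESS/N$ has a positive deterministic limit, say $2\tau$. The rule that uses $\gamma$ if $\ESS\ge\tau N$, and $1$ otherwise, satisfies (A3). Almost surely it uses $\gamma$ for all large $N$. Theorem~\ref{thm:main} with $p=4$ and the Borel--Cantelli lemma now give almost sure weak convergence.

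\section{The role of $\gamma$}\label{sec:gamma}

\subsection{Size of the weights}
Two numbers describe the update at time $t$:
\begin{equation}\label{eq:achi}
a_t=\mu_t(\omega_t),\qquad \chi_t=\det(I-L_tH)=\frac{\det(I+S_tW_t)}{\det(I+S_t)}\in(0,1].
\end{equation}
Weighting multiplies the mass of a particle by at most $1/a_t$. The subsequent shift multiplies volumes by $\chi_t$. Under (A3) these two effects are linked.

Let $d_k(\mu,\nu)$ be the supremum of $|\mu(D)-\nu(D)|$ over all intersections $D$ of $k$ sets of the form $\{x:g(x)\le0\}$, with $g$ a polynomial of degree at most two.

\begin{lemma}\label{lem:weights}
Assume \eqref{eq:normal} and (A3). Suppose that $d_1(\mu_t,f)\le\tau/32$ for some mixture $f$ of Gaussian distributions with covariances $\succeq I$. Then $\log(1/a_t)\le C/\chi_t^2$, where $C$ depends only on $H$, $\tau$ and $\gamma_*$.
\end{lemma}

Thus an update can greatly amplify an outlying particle only if it also strongly reduces volumes.

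\subsection{Stability of the ensemble}
We call a pair $(c,E)$ an \emph{envelope} of a probability measure $\mu$ if
\[
E\succeq I\quad\text{and}\quad\int\exp(|x-c|_E^2)\,\mu(dx)\le e .
\]
By Jensen's inequality, the second moment matrix of $\mu$ about $c$ is then $\preceq E$. For $\mu=\mu_t$ we obtain
\begin{equation}\label{eq:env}
\hat P_t\preceq E,\qquad|\bar x_t-c|_E\le1,\qquad\max_j|x_{t,j}-c|_E^2\le\log(eN).
\end{equation}

\begin{proposition}\label{prop:stab}
Assume (A1)--(A3) and \eqref{eq:normal}, and let $p\ge1$. There are $C$, $N_0$ and $\rho\in(0,1)$, depending only on the model, $\tau$, $\gamma_*$ and $p$, such that for $N\ge N_0$ each $\mu_t$ has an $\F_t$-measurable envelope $(c_t,E_t)$ with
\[
\Ex|E_t|^p\le C,\qquad\PR(|E_t|>C)\le CN^{-p},\qquad|m_t-c_t|_{E_t}\le Cb_{t-1}.
\]
\end{proposition}

This is the main step towards Theorem~\ref{thm:main}. Over an infinite horizon, rare sampling events produce ensembles that are far from Gaussian, and one has to show that the filter recovers. The gain computed from such an ensemble need not contract any fixed norm. We show instead that it contracts the volume of an envelope. Over $n$ cycles, a large $\log\det E$ decreases by an amount of order $n$. Weighting increases it only by $O(\log n)$, apart from updates with very small $a_t$, and by Lemma~\ref{lem:weights} these compensate for their own effect.

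Enclosing ellipsoids in state estimation go back to \citet{Sch}, and \citet{MT} measure the error of ensemble filters in a random Mahalanobis norm. Our comparison with the exact covariance is related to the contraction of Riccati maps \citep{Bo}. To pass from Proposition~\ref{prop:stab} to the rate we use the telescoping sum of \citet{DG}.

\section{An example of divergence with fixed $\gamma$}\label{sec:example}

\begin{theorem}\label{thm:div}
Let $q=r=1$, $H=R=1$, $1<A<2$ and $0<\Sigma<(1-A^2/4)\log A$. Let the observations be generated by the model. Run the filter with any $N\ge2$, any fixed $\gamma\in(0,1)$, and any resampling scheme in which index $i$ is drawn $N\alpha_{t,i}$ times on average. Then, almost surely,
\[
\liminf_{t\to\infty}\frac1t\log\min_j|x_{t,j}-x_t|>0 .
\]
\end{theorem}

For instance, one may take $A=3/2$ and $\Sigma=1/10$. The Kalman error $m_t-x_t$ is centred Gaussian with bounded variance, so $|\bar x_t-m_t|$ also grows exponentially. The model satisfies (A1), and Theorem~\ref{thm:main} applies to it as soon as (A2) and (A3) hold.

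The mechanism is simple. After one very large innovation, all particles are drawn from a single component of \eqref{eq:mix}. This component has positive variance, but the resulting gain is too small to offset the instability. The next innovation is then larger still. The adaptive rule avoids this by moving to $\gamma=1$.

\section{Outlook}\label{sec:outlook}

The gap between $\gamma_*$ and $1$ is used only in Lemma~\ref{lem:weights}, and we do not know whether it can be removed. Systematic resampling would require replacements for the two sampling inequalities \eqref{eq:good} and \eqref{eq:sob} below. Our constants are not useful when $N<q$, and a theory for that regime would have to include tapering or localization. For nonlinear dynamics the filter is in general biased when $\gamma>0$, so its limit would no longer be the exact filter.

\appendix
\section*{Appendix}

Until the proof of Theorem~\ref{thm:div} we assume (A1)--(A3) and \eqref{eq:normal}. Constants $C$, and the meaning of ``$N$ large'', depend only on the model, $\tau$, $\gamma_*$, $p$ and parameters named in the statement at hand. They never depend on $t$, the observations or the rule for $\gamma_t$. Numbered constants keep their values.

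\subsection*{Proof of Lemma~\ref{lem:form}}
By continuity it suffices to take $0<\gamma<1$. Let $T=I+\gamma S$ and $\Gamma=(1-\gamma)I+\gamma(I+S)^2$. Then
\[
\Gamma=T^2+\gamma(1-\gamma)S^2,\qquad\Gamma+(1-\gamma)S=T(I+S),\qquad I-W=\gamma(I+S)^2\Gamma^{-1}.
\]
We have $y-H\tilde x_j=T^{-1}(y-Hx_j)$ and $Q=\gamma\hat PH'T^{-2}H\hat P$. Hence $(1-\gamma)HQH'+I=\Gamma T^{-2}$, which gives the weights, and $\tilde K=\gamma(1-\gamma)\hat PH'S\Gamma^{-1}$. The coefficient of $y-Hx_j$ in the component mean is
\[
\gamma\hat PH'T^{-1}\{I+(1-\gamma)S\Gamma^{-1}\}=\gamma\hat PH'(I+S)\Gamma^{-1}=L.
\]
The component covariance is
\[
\gamma\hat PH'T^{-2}\{I-\gamma(1-\gamma)S^2\Gamma^{-1}\}H\hat P=\gamma\hat PH'\Gamma^{-1}H\hat P=G(I-W)G'.\qquad\qed
\]

\subsection*{Proof of Lemma~\ref{lem:weights}}
We drop $t$. If $\gamma=1$, then $a=1$. Otherwise let $s$ be the largest eigenvalue of $S$ and $w$ the corresponding eigenvalue of $W$, which is the smallest one. Then $w\ge(1-\gamma_*)/(1+s)^2$, so
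\begin{equation}\label{eq:chiw}
\chi\le\frac{1+sw}{1+s}\le w+\frac1{1+s}\le C\sqrt w.
\end{equation}

Under $\mu$, the function $\omega/a$ has mean one and second moment $N\sum_j\alpha_j^2\le1/\tau$. By the Paley--Zygmund and Markov inequalities, the shell $D=\{a/2\le\omega\le8a/\tau\}$ has $\mu(D)\ge\tau/4-\tau/8$. Hence $f(D)\ge\tau/8-2d_1(\mu,f)\ge\tau/16$. Put $u=2\log(2/a)$. On $D$, the quantity $|W^{1/2}(y-Hx)|^2$ lies in $[u-2\log(16/\tau),u]$. Its square root therefore lies in an interval of length at most $C/\sqrt u$.

If $Z\sim\N(z,I_r)$, then $|Z|$ falls in a given interval of length $\ell$ with probability at most $r^{3/2}\ell$. To see this, note that $|Z_i|\ge|Z|/\sqrt r$ for some $i$. Given the other coordinates, $|Z|$ has derivative at least $1/\sqrt r$ with respect to $|Z_i|$ in this range. So the admissible values of $Z_i$ have Lebesgue measure at most $2\sqrt r\,\ell$, and we sum over $i$.

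Under $f$, the vector $W^{1/2}(y-Hx)$ is a mixture of Gaussians with covariance $w\lambda_{\min}(HH')I$. Thus $\tau/16\le C/\sqrt{uw}$, and \eqref{eq:chiw} gives $u\le C/\chi^2$. \qed

\subsection*{Matrix inequalities}
For $V,B,E\succeq0$ define
\[
V[B]=(I+VB)^{-1}V,\qquad J_{V,B}(E)=(I+VB)^{-1}(E+VBV)(I+BV)^{-1}.
\]
If $V$ is invertible, $V[B]=(V^{-1}+B)^{-1}$. We use five elementary facts.

\begin{itemize}
\item[(M1)] $V[B]$ is increasing in $V$, $V[B]\preceq V$, and $(\lambda V)[B]\preceq\lambda V[B]$ for $\lambda\ge1$. Moreover $V[B_1][B_2]=V[B_1+B_2]$ and $(I+VB_1)(I+V[B_1]B_2)=I+V(B_1+B_2)$.
\item[(M2)] $J_{V,B}(E)\succeq E[B]$, with equality if $V=E$.
\item[(M3)] If $E\succ0$ and $V\preceq\lambda E$ with $\lambda\ge1$, then $\det J_{V,B}(E)\le\lambda^q\det E/\det(I+VB)$.
\item[(M4)] If $E=\sum_iD_iD_i'\succ0$, then $|\sum_iD_iv_i|_E^2\le\sum_i|v_i|^2$.
\item[(M5)] If $I\preceq V_k\preceq\kappa I$ for $s\le k\le t$, and $V_{k+1}\succeq F_kV_kF_k'+I$ for $s\le k<t$, then $|F_{t-1}\cdots F_s|^2\le\kappa(1-1/\kappa)^{t-s}$.
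\end{itemize}

Fact (M1) follows from the formulas for $V[B]$. For (M2), write
\[
J_{V,B}(E)=(I-DB^{1/2})E(I-DB^{1/2})'+DD',\qquad D=V[B]B^{1/2}.
\]
As a function of $D$, this is minimized by the Kalman gain $E[B]B^{1/2}$, with value $E[B]$. For (M3), $VE^{-1}V\preceq\lambda V$ gives
\[
\det(E+VBV)=\det E\,\det(I+B^{1/2}VE^{-1}VB^{1/2})\le\lambda^q\det E\,\det(I+VB).
\]
Fact (M4) holds because the block matrix $E^{-1/2}(D_1,D_2,\dots)$ has norm one. Fact (M5) follows by iterating $F_kV_kF_k'\preceq(1-1/\kappa)V_{k+1}$.

The Riccati map is $\Ric(P)=AP[H'H]A'+I$, so that $P_{t+1}=\Ric(P_t)$. Let $P^0_s$ be its $s$th iterate started at $0$. By (A1) there is $\kappa_0\ge2$ such that $I\preceq P_s,P_s^0\preceq\kappa_0I$ for all $s\ge1$. With $\rho_0=1-1/\kappa_0$,
\begin{equation}\label{eq:ric}
AP[H'H]A'\preceq\rho_0\Ric(P)\qquad\text{for }P=P_s\text{ and }P=P_s^0.
\end{equation}

\subsection*{Propagation with frozen coefficients}
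Put
\[
B_t=H'W_tH,\quad\bar B_t=H'(I-W_t)H,\quad\tilde P_t=\hat P_t[B_t],\quad U_t=AG_t(I-W_t)G_t'A'+I.
\]
Since $G_t=\hat P_t[H'H]H'=\tilde P_t[\bar B_t]H'$, we have $I-L_tH=(I+\tilde P_t\bar B_t)^{-1}$. Hence
\begin{equation}\label{eq:second}
\chi_t=\frac1{\det(I+\tilde P_t\bar B_t)},\qquad J_{\tilde P_t,\bar B_t}(E)=(I-L_tH)E(I-L_tH)'+G_t(I-W_t)G_t'.
\end{equation}

Let $\Psi_t$ be the map that reweights a probability measure by $\omega_t$ and then applies the kernel $x\mapsto\N(A\{x+L_t(y_t-Hx)\},U_t)$. Its coefficients are those realized in the run of the algorithm, whatever measure it is applied to. Set $f_1=\pi_1^p$ and $f_{t+1}=\Psi_t\mu_t$. Given $\F_t$, the particles at time $t+1$ are independent with average law $f_{t+1}$, and
\[
x_{t+1,j}=A\{x_{t,I(j)}+L_t(y_t-Hx_{t,I(j)})\}+U_t^{1/2}Z_{t+1,j}.
\]
Here the $Z_{t+1,j}$ are standard normal and independent of the indices. Similarly, $x_{1,j}=m_1+P_1^{1/2}Z_{1,j}$.

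For $V\succeq0$ let $F=A(I-L_tH)(I+VB_t)^{-1}$, and define $T_{t,V}(c,E)=(c^+,E^+)$ by
\begin{align*}
c^+&=A\{\tilde c+L_t(y_t-H\tilde c)\},\qquad\tilde c=c+V[B_t]H'W_t(y_t-Hc),\\
E^+&=A\,J_{\tilde P_t,\bar B_t}(J_{V,B_t}(E))\,A'+I=FEF'+FVB_tVF'+U_t.
\end{align*}
Then $\Psi_t$ maps $\N(c,V)$ to the Gaussian with parameters $T_{t,V}(c,V)$. For any $x$,
\[
A\{x+L_t(y_t-Hx)\}-c^+=F(x-c)-FVH'W_t(y_t-Hx).
\]
We apply this identity with $x=x_{t,I(j)}$ and with $x=m_t$. In the second case we use $m_{t+1}=A(m_t+L_t\iota_t)-AG_t(I-W_t)\iota_t+AK(P_t)\iota_t$. For $E\succ0$, (M4) gives
\begin{align}
|x_{t+1,j}-c^+|^2_{E^+}&\le|x_{t,I(j)}-c|_E^2+2\log\{1/\omega_t(x_{t,I(j)})\}+|Z_{t+1,j}|^2,\label{eq:path}\\
|m_{t+1}-c^+|_{E^+}&\le|m_t-c|_E+C|\iota_t|.\label{eq:pass}
\end{align}
If $V=0$, the middle term in \eqref{eq:path} can be omitted.

Write $\Psi_{s,t}=\Psi_{t-1}\circ\dots\circ\Psi_s$ and $\Psi_{s,t}\Delta_x=\N(M_{s,t}(x),V_{s,t})$, with $V_{s,s}=0$. Let $F_{s,k}$ be the matrix $F$ of $T_{k,V_{s,k}}$. The map $M_{s,t}$ is affine with linear part $\Phi_{s,t}=F_{s,t-1}\cdots F_{s,s}$. Applying $T_{k,V_{s,k}}$ for $k=s,\dots,t-1$ maps
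\begin{equation}\label{eq:iter}
(c,E)\quad\text{to}\quad(M_{s,t}(c),\ V_{s,t}+\Phi_{s,t}E\Phi_{s,t}').
\end{equation}
By induction on $t$,
\begin{equation}\label{eq:FK}
\Psi_{s,t}\nu=\int\N(M_{s,t}(x),V_{s,t})\,\frac{w_{s,t}(x)\,\nu(dx)}{\nu(w_{s,t})},\qquad w_{s,t}(x)=\prod_{k=s}^{t-1}(\Psi_{s,k}\Delta_x)(\omega_k).
\end{equation}
Finally, (M1) and (M2) give $V_{s,t}\succeq P^0_{t-s}$.

\subsection*{Sampling errors}
Consider $N$ independent points with empirical distribution $\mu$ and average law $f$. Suppose that a class of sets cuts out at most $\mathcal S$ subsets of any $N$ points. The supremum of $|\mu(D)-f(D)|$ over the class then has mean at most $2\{2\log(2\mathcal S)/N\}^{1/2}$, and exceeds its mean by $u$ with probability at most $e^{-2Nu^2}$. See \citet[Chapters~2 and~3]{DL}; the proofs, by symmetrization and bounded differences, use only independence. For the class defining $d_k$ one has $\mathcal S\le(N+1)^{k(q+1)(q+2)/2}$ \citep[Chapter~4]{DL}.

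Fix $p\ge1$ and put $C_1=8p+8$. Let $\A_t$ be the event that
\[
d_{\lceil\log N\rceil}(\mu_t,f_t)\le N^{-1/4},\qquad\max_j|Z_{t,j}|^2\le C_1\log N,\qquad\min_j\alpha_{t-1,I(j)}\ge N^{-C_1},
\]
where the last condition is omitted for $t=1$. Given $\F_{t-1}$ and for large $N$, the three conditions fail with probabilities at most $e^{-\sqrt N/2}$, $2^{q/2}N^{1-C_1/4}$ and $N^{2-C_1}$. Hence, for large $N$,
\begin{equation}\label{eq:good}
\PR(\A_t^c\mid\F_{t-1})\le N^{-2p},
\end{equation}
and the conclusion of Lemma~\ref{lem:weights} holds on $\A_t$.

If $h\ge0$ is a continuous monotone function of a quadratic polynomial, integration over its level sets gives
\begin{equation}\label{eq:layer}
|\mu(h\wedge u)-\nu(h\wedge u)|\le u\,d_1(\mu,\nu),\qquad u>0.
\end{equation}

\subsection*{Proof of Proposition~\ref{prop:stab}}
We need three lemmas. The first moves an envelope through one cycle, on any realization. We call this a \emph{simple step}.

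\begin{lemma}\label{lem:simple}
Let $(c,E)$ be an $\F_t$-measurable envelope of $\mu_t$, and let $(c^+,E^+)=T_{t,0}(c,E)$. Then
\begin{equation}\label{eq:simple}
\det E^+\le C\chi_t\det E,\qquad\int\exp(\tfrac14|x-c^+|_{E^+}^2)\,f_{t+1}(dx)\le C.
\end{equation}
For $N\ge3$ there is an $\F_{t+1}$-measurable $\lambda\ge4$ such that $(c^+,\lambda E^+)$ is an envelope of $\mu_{t+1}$. Each conditional moment of $\lambda$ given $\F_t$ is bounded by a constant, and $\lambda\le C$ on $\A_{t+1}$. The statements about $\lambda$ also hold for $\mu_1$, with $(c^+,E^+)=(m_1,P_1)$.
\end{lemma}

\begin{proof}
Let $E^u=J_{\tilde P_t,\bar B_t}(E)$. Since $\tilde P_t\preceq\hat P_t\preceq E$, (M3) and \eqref{eq:second} give $\det E^u\le\chi_t\det E$. By (M2), $E^u\succeq(I+H'H)^{-1}$. Hence $\det E^+\le\det(I+|A|^2E^u)\le C\det E^u$.

By \eqref{eq:path} with $V=0$, the Cauchy--Schwarz inequality and (A3), the integral in \eqref{eq:simple} is at most
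\begin{equation}\label{eq:CS}
2^{q/2}\sum_i\alpha_{t,i}\exp(\tfrac14|x_{t,i}-c|_E^2)\le2^{q/2}(e/\tau)^{1/2}.
\end{equation}
Let $\theta=1/(4C_1+8)$, $h(x)=\exp(\theta|x-c^+|_{E^+}^2)$ and $\lambda=\{1+\log\mu_{t+1}(h)\}/\theta$. By Jensen's inequality, $(c^+,\lambda E^+)$ is an envelope. The conditional mean of $\mu_{t+1}(h)$ is bounded, which bounds the moments of $\lambda$. On $\A_{t+1}$, \eqref{eq:env} and \eqref{eq:path} give $h\le N^{1/4}$ at all particles, so $\mu_{t+1}(h)\le f_{t+1}(h)+1$ by \eqref{eq:layer}. The argument for $\mu_1$ is the same.
\end{proof}

Thus, on $\A_{t+1}$, a simple step multiplies the determinant by at most $C_2\chi_t$, for some $C_2\ge1$.

\begin{lemma}\label{lem:window}
Fix $n\ge1$ and $\kappa,\delta>0$, and let $N$ be large. If $\A_{t+1},\dots,\A_{t+n}$ hold and $a_t,\dots,a_{t+n-1}\ge\kappa$, then for $0\le s\le n$,
\[
d_1(\mu_{t+s},\Psi_{t,t+s}\mu_t)\le CN^{-1/4},\qquad V_{t,t+s}\preceq(1+\delta)\hat P_{t+s}.
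\]
\end{lemma}

\begin{proof}
The class defining $d_k$ is closed under affine preimages. Also, $\omega_i$ is the average over $u\in(0,1)$ of the indicators of $\{\omega_i\ge u\}$. Applying these facts to the numerator and the denominator of $\Psi_i$ gives
\[
d_k(\Psi_i\mu_i,\Psi_i\nu)\le2\,d_{k+1}(\mu_i,\nu)/a_i .
\]
So $e_s=d_{n+1-s}(\mu_{t+s},\Psi_{t,t+s}\mu_t)$ satisfies $e_0=0$ and $e_{s+1}\le N^{-1/4}+2e_s/\kappa$. This proves the first claim.

For the second, let $s\ge1$ and $v'V_{t,t+s}v=1$. By \eqref{eq:FK}, under $\Psi_{t,t+s}\mu_t$ the variable $v'(x-\bar x_{t+s})$ is a mixture of normal variables with variance one. For a standard normal $Z$, the function $z\mapsto\Ex\{(Z+z)^2\wedge u\}$ is minimal at $z=0$. Hence \eqref{eq:layer} gives $v'\hat P_{t+s}v\ge\Ex(Z^2\wedge u)-CuN^{-1/4}$. Choose first $u$ and then $N$ large.
\end{proof}

\begin{lemma}\label{lem:contract}
For every $g>0$ there are $n$ and $C$ such that the following holds for large $N$. Let $(c,E)$ be an $\F_t$-measurable envelope of $\mu_t$. On $\A_t\cap\dots\cap\A_{t+n}$, the measure $\mu_{t+n}$ has an $\F_{t+n}$-measurable envelope $(c^*,E^*)$ with
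\[
\det E^*\le\max(e^{-g}\det E,\ C).
\]
It is obtained from $(c,E)$ by applying one map $T_{s,V}$ for each $s=t,\dots,t+n-1$ and by multiplying the matrix by scalars $\ge1$.
\end{lemma}

\begin{proof}
We relabel time so that $t=0$. Put
\[
g_0=\log\frac2{1+\rho_0},\qquad\delta=\frac{g_0}{4q},\qquad\bar\chi=\frac{e^{-q}}{\det(I+\kappa_0H'H)}.
\]
Call step $s$ \emph{irregular} if $\chi_s<\bar\chi$. By Lemma~\ref{lem:weights}, all other steps have $a_s\ge\bar a$ for a constant $\bar a>0$. Let $\Lambda=\max(2/\bar a,2/\sqrt\tau)$. None of these constants depends on $n$, which will be chosen at the end.

If $\chi_s\le e^{-g}C_2^{-n}$ for some $s<n$, then $n$ simple steps give the result. Otherwise Lemma~\ref{lem:weights} bounds $a_0,\dots,a_{n-1}$ below by a positive constant depending on $n$ and $g$. Lemma~\ref{lem:window} then applies to $\nu_s=\Psi_{0,s}\mu_0$ and $V_s=V_{0,s}$. This lower bound will affect only how large $N$ must be.

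\emph{Step 1: the reweighted initial ensemble.} Let $\zeta_s$ be the probability measure proportional to $w_{0,s}\mu_0$, which is the mixing measure in \eqref{eq:FK}. The density of $\zeta_{s+1}$ with respect to $\zeta_s$ is $(\Psi_{0,s}\Delta_x)(\omega_s)/\nu_s(\omega_s)$. By Lemma~\ref{lem:window}, \eqref{eq:layer} and (A3), for large $N$,
\[
\nu_s(\omega_s)\ge a_s/2,\qquad\nu_s(\omega_s^2)\le(4/\tau)\,\nu_s(\omega_s)^2.
\]
So the density is bounded by $\Lambda$ at a regular step. By Jensen's inequality, its $L^2(\zeta_s)$ norm is at most $\Lambda$ at every step.

Let $\ell_s$ be the number of irregular steps before $s$. Use the uniform bound at regular steps and the Cauchy--Schwarz inequality at irregular ones. By induction,
\[
\int\exp(2^{-\ell_s}|x-c|_E^2)\,\zeta_s(dx)\le e\Lambda^s.
\]
Hence $(c,\beta E)$ is an envelope of each of $\zeta_0,\dots,\zeta_n$, where $\beta=2^{\ell_n}(1+n\log\Lambda)$.

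\emph{Step 2: the later ensembles.} Within this proof, set $(c_0,E_0)=(c,\beta E)$ and $(c_{s+1},E_{s+1})=T_{s,V_s}(c_s,E_s)$. By \eqref{eq:iter} and \eqref{eq:FK}, $E_s=V_s+\Phi_{0,s}E_0\Phi_{0,s}'$, and $\nu_s$ is the law of
\[
c_s+\Phi_{0,s}(X-c)+V_s^{1/2}Z,\qquad X\sim\zeta_s,\ Z\sim\N(0,I)\text{ independent}.
\]
Therefore the second moment matrix of $\nu_s$ about $c_s$ is $\preceq E_s$. Also, by (M4),
\[
\int\exp(\tfrac14|x-c_s|^2_{E_s})\,\nu_s(dx)\le e2^{q/2}.
\]
For large $N$, every selected particle has $\omega_s(x_{s,I(j)})=Na_s\alpha_{s,I(j)}\ge N^{-C_1}$. So \eqref{eq:env} and \eqref{eq:path} give
\[
\max_j|x_{s,j}-c_s|_{E_s}^2\le C_3n\log N,\qquad s\le n,\quad C_3=3C_1+2.
\]
Apply \eqref{eq:layer} to $\{v'(x-c_s)\}^2$, where $v'E_sv=1$, with $u=C_3n\log N$. Together with Lemma~\ref{lem:window}, this gives for large $N$
\begin{equation}\label{eq:sandwich}
P_s^0\preceq V_s\preceq E_s,\qquad V_s\preceq(1+\delta)\hat P_s,\qquad\hat P_s\preceq(1+\delta)E_s.
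\end{equation}
Next apply \eqref{eq:layer} to $h(x)=\exp\{|x-c_n|^2_{E_n}/(8C_3n)\}$ with $u=N^{1/8}$. For large $N$ this gives $\mu_n(h)\le e2^{q/2}+1$. Thus $(c^*,E^*)=(c_n,C_4nE_n)$ is an envelope of $\mu_n$, with $C_4\ge1$ independent of $n$.

\emph{Step 3: the volume.} For $s\ge1$ let $\psi_s=\log(\det E_s/\det P_s^0)$. Fix $1\le s<n$ and put
\[
\tilde E=J_{V_s,B_s}(E_s),\quad E^u=J_{\tilde P_s,\bar B_s}(\tilde E),\quad P^u=P_s^0[H'H],\quad\psi^u=\log(\det E^u/\det P^u).
\]
By \eqref{eq:sandwich}, (M1) and (M2),
\[
\tilde P_s\preceq(1+\delta)E_s[B_s]\preceq(1+\delta)\tilde E,\qquad P_s^0[B_s]\preceq(1+\delta)\tilde P_s,\qquad E^u\succeq P^u.
\]
Hence (M3) and \eqref{eq:second} give
\[
\det\tilde E\le\frac{\det E_s}{\det(I+P_s^0B_s)},\qquad\det E^u\le(1+\delta)^q\chi_s\det\tilde E,\qquad\chi_s\le\frac{(1+\delta)^q}{\det(I+P_s^0[B_s]\bar B_s)}.
\]
By (M1), the two denominators have product $\det(I+P_s^0H'H)=\det P_s^0/\det P^u$. Thus $\psi^u\le\psi_s+g_0/2$. At an irregular step we use $\chi_s<\bar\chi$ in place of the third inequality, and obtain $\psi^u\le\psi_s+g_0/2-q$.

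Let $\lambda_1,\dots,\lambda_q\ge0$ be the eigenvalues of $(P^u)^{-1}(E^u-P^u)$, so that $\psi^u=\sum_i\log(1+\lambda_i)$. We have $E_{s+1}-P^0_{s+1}=A(E^u-P^u)A'$, and \eqref{eq:ric} is equivalent to $A'(P^0_{s+1})^{-1}A\preceq\rho_0(P^u)^{-1}$. Therefore
\[
\psi_{s+1}\le\sum_i\log(1+\rho_0\lambda_i).
\]
This is at most $\psi^u-g_0$ if some $\lambda_i\ge1$, and at most $q$ otherwise. Altogether,
\[
\psi_{s+1}\le\max\{\psi_s-g_0/2-q\,1_{\{s\text{ irregular}\}},\ q\}.
\]
Since $V_0=0$, the determinant bound in \eqref{eq:simple} gives $\psi_1\le\log\det E+q\log\beta+C$. At least $\ell_n-1$ of the steps $1,\dots,n-1$ are irregular. Up to a constant, they cancel the term $q\ell_n\log2$ in $q\log\beta$. Consequently
\[
\log\det E^*\le\max\{\log\det E+C+q\log(1+n\log\Lambda)-(n-1)g_0/2,\ q\}+q\log(C_4\kappa_0n),
\]
where $C$ does not depend on $n$. The lemma follows by taking $n$ large.
\end{proof}

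We now prove the proposition. Take $n$ from Lemma~\ref{lem:contract} with $g=1+\log C_2$, and let $t_k=1+k(n+1)$. Lemma~\ref{lem:simple} supplies an envelope at time $t_0=1$. Given the envelope at $t_k$, define those at the times $t_k<t<t_{k+1}$ by simple steps. Call block $k$ good if $\A_t$ holds for $t_k<t\le t_{k+1}$. On a good block, obtain the envelope at $t_{k+1}$ by applying Lemma~\ref{lem:contract} to the envelope at $t_k+1$. Otherwise use one more simple step.

Let $X_k=\det E_{t_k}$. On a good block, $X_{k+1}\le\max(X_k/e,C_5)$. We choose $C_5$ so large that also $X_0\le C_5$ on $\A_1$. On any other block, $X_{k+1}\le\Xi_kX_k$, where $\Xi_k$ is the product of the $n+1$ factors $C\lambda^q$ of the simple steps. Its conditional moments given $\F_{t_k}$ are bounded. For $Y_k=X_k^p1_{\{X_k>C_5\}}$ it follows that
\[
Y_{k+1}\le e^{-p}Y_k+1_{\{\text{block $k$ not good}\}}\,\Xi_k^p\,(Y_k+C_5^p).
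\]
By \eqref{eq:good} and the conditional Cauchy--Schwarz inequality,
\[
\Ex Y_{k+1}\le(e^{-p}+CN^{-p})\,\Ex Y_k+CN^{-p},\qquad\Ex Y_0\le CN^{-p}.
\]
So $\sup_k\Ex Y_k\le CN^{-p}$ for large $N$. Every $t$ is at most $n$ simple steps after some $t_k$, and $|E|\le\det E$ when $E\succeq I$. This proves the first two assertions.

Finally let $u_t=|m_t-c_t|_{E_t}$, so that $u_1=0$. By \eqref{eq:pass}, a map $T_{s,V}$ increases this quantity by at most $C|\iota_s|$. Multiplying the matrix by $\lambda$ divides it by $\sqrt\lambda$. Every block begins with a simple step, for which $\lambda\ge4$. Hence
\[
u_{t_{k+1}}\le u_{t_k}/2+C\sum_{t_k\le s<t_{k+1}}|\iota_s|.
\]
Using \eqref{eq:pass} again within a block, we get $u_t\le Cb_{t-1}$ with $\rho=2^{-1/(n+1)}$. \qed

\subsection*{Proof of Theorem~\ref{thm:main}}
We may assume $p\ge2$. We use Proposition~\ref{prop:stab} and the events $\A_s$ with $4p$ in place of $p$. Fix $t$ and let $s_0=\max(1,t-\lceil\log^2N\rceil)$. Let $\Omega$ be the event that $\A_s$ holds for $s_0\le s\le t+1$ and that $|E_s|\le C$ for $\max(1,s_0-1)\le s\le t$, with $C$ from the proposition. Then $\PR(\Omega^c)\le CN^{-2p}$.

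On $\Omega$, for $s_0\le s\le t$, the matrices $\hat P_s$, $G_s$ and $L_s$ are bounded. Since $\chi_s\ge1/\det(I+S_s)$, Lemma~\ref{lem:weights} gives $a_s\ge\kappa$ for a constant $\kappa>0$. The set $\{\omega_s\ge\kappa/2\}$ then has $\mu_s$-mass at least $\kappa/2$. By Chebyshev's inequality it contains a particle within a bounded distance of $\bar x_s$. Hence
\begin{equation}\label{eq:tilt}
|W_s^{1/2}(y_s-H\bar x_s)|\le C.
\end{equation}

\emph{Step 1: local errors.} The test functions below depend on the future of the run, so we need a bound that is uniform over test functions. Let $\|\nu\|_{z,\lambda}$ be the supremum of $|\nu(h)|$ over all $h$ whose partial derivatives of order $0,\dots,q$ are bounded by $e^{\lambda|x-z|}$. Put $\varrho(x)=\exp\{(\lambda+1)(1+|x-z|^2)^{1/2}\}$.

For such $h$, the functions $h/\varrho$ are bounded in the Sobolev space $H^q(\R^q)$. Since $q>q/2$, point masses are uniformly bounded in its dual, which is a Hilbert space. Independent centred variables $Y_j$ in a Hilbert space satisfy $\Ex\|\sum_{j\le N}Y_j\|^k\le C_kN^{k/2-1}\sum_j\Ex\|Y_j\|^k$ for $k\ge2$ \citep{LT}. Apply this to the centred versions of $\varrho(X_j)\Delta_{X_j}$. For independent $X_j$ with empirical distribution $\mu$ and average law $f$, we get
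\begin{equation}\label{eq:sob}
\big\|\,\|\mu-f\|_{z,\lambda}\big\|_{4p}\le CN^{-1/2}f(\varrho^{4p})^{1/(4p)}.
\end{equation}

Let $z_1=m_1$ and $z_{s+1}=A\{c_s+L_s(y_s-Hc_s)\}$. The point $z_s$ is $\F_{s-1}$-measurable. By \eqref{eq:simple}, on the $\F_{s-1}$-measurable event $|E_{s-1}|\le C$, the measure $f_s$ has uniformly Gaussian tails about $z_s$. The same is true of $f_1$. On $\Omega$, Lemma~\ref{lem:simple} and \eqref{eq:env} give $|\bar x_s-z_s|\le C$. Thus, for each fixed $\lambda\ge1$, the errors $e_s=\|\mu_s-f_s\|_{\bar x_s,\lambda}$ satisfy
\begin{equation}\label{eq:local}
\|e_s1_\Omega\|_{4p}\le CN^{-1/2},\qquad s_0\le s\le t+1.
\end{equation}

\emph{Step 2: stability of the frozen maps.} We work on $\Omega$, with all times in $[s_0,t]$. Fix an integer $n$. For large $N$, Lemma~\ref{lem:window} gives $V_{s,k}\preceq2\hat P_k\preceq CI$ whenever $k-s\le n$, with $C$ independent of $n$. Moreover $|F_{s,s}|\le C$ and $V_{s,k+1}\succeq F_{s,k}V_{s,k}F_{s,k}'+I$. By (M5) we can therefore choose $n$ so that $|\Phi_{k,k+n}|^2\le1/2$, while $|\Phi_{k,k+i}|\le C$ for $i\le n$.

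By (M2), the covariance of $\Psi_k\N(c,V)$ is bounded above by the matrix in $T_{k,\tilde V}(c,V)$, for every $\tilde V\succeq0$. The latter matrix is increasing in $V$. So \eqref{eq:iter} gives
\[
V_{s,k+i}\preceq V_{k,k+i}+\Phi_{k,k+i}V_{s,k}\Phi_{k,k+i}'.
\]
Iterating over blocks of length $n$ shows that $|V_{s,k}|\le C$ for all $s\le k$. A second use of (M5) yields $\rho_1\in(0,1)$ with
\begin{equation}\label{eq:decay}
|F_{s,k-1}\cdots F_{s,i}|\le C\rho_1^{k-i},\qquad s\le i\le k.
\end{equation}

The first component of $T_{k,V_{s,k}}$ is an affine map with linear part $F_{s,k}$. By \eqref{eq:tilt}, its value at $\bar x_k$ is within a bounded distance of $z_{k+1}$, and hence of $\bar x_{k+1}$. With \eqref{eq:decay} this gives $|M_{s,k}(\bar x_s)-\bar x_k|\le C$.

As a function of $x$, the factor $(\Psi_{s,k}\Delta_x)(\omega_k)$ in \eqref{eq:FK} is proportional to
\[
\exp\{-\tfrac12v'(I+W_k^{1/2}HV_{s,k}H'W_k^{1/2})^{-1}v\},\qquad v=W_k^{1/2}\{y_k-HM_{s,k}(x)\}.
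\]
Here $v$ is bounded at $x=\bar x_s$, and its derivative is at most $C\rho_1^{k-s}$. Rescale $w_{s,t}$ so that $w_{s,t}(\bar x_s)=1$. Summing over $k$, we find that $-\log w_{s,t}$ is a convex quadratic with bounded Hessian and with bounded gradient at $\bar x_s$. So the derivatives of $w_{s,t}$ of order $0,\dots,q$ are bounded by $Ce^{C|x-\bar x_s|}$. By Jensen's inequality, $\mu_s(w_{s,t})$ and $f_s(w_{s,t})$ are at least $1/C$.

\emph{Step 3: the ensemble is nearly Gaussian.} Let $h$ be a test function for $\|\cdot\|_{\bar x_t,1}$, and put $h_s(x)=(\Psi_{s,t}\Delta_x)(h)$. By Step~2, the derivatives of $h_s-h_s(\bar x_s)$ of order $0,\dots,q$ are bounded by $C\rho_1^{t-s}e^{C|x-\bar x_s|}$. By \eqref{eq:FK},
\[
(\Psi_{s,t}\nu)(h)-h_s(\bar x_s)=\frac{\nu(w_{s,t}\{h_s-h_s(\bar x_s)\})}{\nu(w_{s,t})}.
\]
Take $\lambda$ in Step~1 to be a sufficiently large constant. Then
\[
|(\Psi_{s,t}f_s)(h)-h_s(\bar x_s)|\le C\rho_1^{t-s},\qquad|(\Psi_{s,t}\mu_s)(h)-(\Psi_{s,t}f_s)(h)|\le C\rho_1^{t-s}e_s.
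\]
Since $\Psi_{s,t}f_s=\Psi_{s-1,t}\mu_{s-1}$, we have the telescoping sum
\[
\mu_t-\Psi_{s_0,t}f_{s_0}=\sum_{s=s_0}^t(\Psi_{s,t}\mu_s-\Psi_{s,t}f_s).
\]
If $s_0=1$, then $\Psi_{s_0,t}f_{s_0}$ is Gaussian. Otherwise it is within $C\rho_1^{t-s_0}\le C/N$ of the Gaussian $\Psi_{s_0,t}\Delta_{\bar x_{s_0}}$. In both cases there is a Gaussian $\nu$ with covariance $\succeq I$ such that
\[
\|\mu_t-\nu\|_{\bar x_t,1}\le C\eta,\qquad\eta=N^{-1}+\sum_{s=s_0}^{t+1}\rho_1^{t+1-s}e_s.
\]
By \eqref{eq:local}, $\|\eta1_\Omega\|_{4p}\le CN^{-1/2}$. For a small constant $\eta_0>0$ let $\Omega_0=\Omega\cap\{\eta\le\eta_0\}$. Markov's inequality gives $\PR(\Omega_0^c)\le CN^{-2p}$.

On $\Omega_0$, the mean and covariance of $\nu$ are within $C\eta$ of $\bar x_t$ and $\hat P_t$. In particular $\hat P_t\succeq I/2$. Differentiating the Gaussian density with respect to its parameters now gives
\begin{equation}\label{eq:gauss}
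\|\mu_t-\N(\bar x_t,\hat P_t)\|_{\bar x_t,1}\le C\eta\qquad\text{on }\Omega_0.
\end{equation}

\emph{Step 4: the error of one cycle.} Put $\hat m_t=\bar x_t+G_t(y_t-H\bar x_t)$ and $\nu^u_t=\N(\hat m_t,\hat P_t[H'H])$. Consider the update of Lemma~\ref{lem:form} with its coefficients frozen. It maps $\mu_t$ to $\hat\pi_t^u$, and it maps $\N(\bar x_t,\hat P_t)$ to $\nu_t^u$. Indeed, reweighting is the Bayes update with observation precision $W_t$, and gives covariance $\tilde P_t$. Since $L_t=\tilde P_t[\bar B_t]H'(I-W_t)$, \eqref{eq:second} and (M2) show that the second stage is the exact update with precision $I-W_t$.

On $\Omega_0$ we have $a_t\ge\kappa$, and the derivatives of $\omega_t$ up to order $q$ are bounded. By \eqref{eq:tilt}, the point $\bar x_t+L_t(y_t-H\bar x_t)$ is within a bounded distance of $\hat m_t$. Hence \eqref{eq:gauss} implies
\[
|\hat\pi_t^u(h)-\nu_t^u(h)|\le C\eta
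\]
for all $h$ whose derivatives of order $0,\dots,q$ are bounded by $1+|x-\hat m_t|^2$. This controls the norm $\|\cdot\|_*$, the mean and the covariance. The mean and covariance of $\mu_{t+1}$ differ from those of $f_{t+1}$ by at most $Ce_{t+1}\le C\eta$. So the residuals
\[
\Theta_t=\hat P_{t+1}-\Ric(\hat P_t),\qquad\vartheta_t=\bar x_{t+1}-A\hat m_t
\]
are bounded by $C\eta$ on $\Omega_0$.

On every realization, \eqref{eq:env} and Proposition~\ref{prop:stab} give $|\bar x_s-m_s|\le C|E_s|^{1/2}b_{s-1}$. Also $b_{t-1}\le Cb_t$ and $|G_t|\le|E_t|^{1/2}$. Therefore
\[
|y_t-H\bar x_t|\le C|E_t|^{1/2}b_t,\qquad|\Theta_t|+|\vartheta_t|/b_t\le C(|E_t|+|E_{t+1}|).
\]
Using the Cauchy--Schwarz inequality on $\Omega_0^c$, we conclude that for all $t$,
\begin{equation}\label{eq:resid}
\|\Theta_t\|_{2p}+\|\vartheta_t\|_{2p}/b_t+\big\|\,\|\hat\pi_t^u-\nu_t^u\|_*\big\|_{2p}\le CN^{-1/2},\qquad\|y_t-H\bar x_t\|_{2p}\le Cb_t.
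\end{equation}

\emph{Step 5: accumulation over time.} Let $\delta_t=|P_t^{-1/2}(\hat P_t-P_t)P_t^{-1/2}|$. By (M1),
\begin{equation}\label{eq:covu}
-\delta_tP_t[H'H]\preceq\hat P_t[H'H]-P_t[H'H]\preceq\delta_tP_t[H'H].
\end{equation}
With \eqref{eq:ric} this gives $\delta_{t+1}\le\rho_0\delta_t+|\Theta_t|$. The first ensemble is an independent Gaussian sample, so its mean and covariance have errors of order $N^{-1/2}$. Hence $\|\hat P_t-P_t\|_{2p}\le CN^{-1/2}$ for all $t$.

Write $K_t=K(P_t)$. The identity $G_t-K_t=(I-K_tH)(\hat P_t-P_t)H'(I+S_t)^{-1}$ shows that $\|G_t-K_t\|_{2p}\le CN^{-1/2}$. Furthermore,
\[
\bar x_{t+1}-m_{t+1}=A(I-K_tH)(\bar x_t-m_t)+A(G_t-K_t)(y_t-H\bar x_t)+\vartheta_t.
\]
By \eqref{eq:resid}, the last two terms have $L^p$ norm at most $Cb_tN^{-1/2}$. Products of the matrices $A(I-K_tH)$ decay geometrically, by (M5) with $V_k=P_k$. After increasing $\rho<1$, we obtain $\|\bar x_t-m_t\|_p\le Cb_tN^{-1/2}$.

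The means of $\nu_t^u$ and $\pi_t^u$ differ by $(I-K_tH)(\bar x_t-m_t)+(G_t-K_t)(y_t-H\bar x_t)$. Their covariances differ by at most $C\delta_t$, by \eqref{eq:covu}. The covariance of $\pi_t^u$ is $\succeq(I+H'H)^{-1}$, so the total variation distance between the two Gaussians is at most a constant times the sum of these differences. With \eqref{eq:resid}, this proves the bound for $\hat\pi_t^u$.

Finally, given $\F_t$, the updated particles are independent with average law $\hat\pi_t^u$. On the event $|E_t|\le C$, this law has uniformly Gaussian tails about $c_t+L_t(y_t-Hc_t)$, by \eqref{eq:CS}. There we apply \eqref{eq:sob} with $\lambda=0$, and on the complement we use $\|\mu_t^u-\hat\pi_t^u\|_*\le2$. This gives $\big\|\,\|\mu_t^u-\hat\pi_t^u\|_*\big\|_p\le CN^{-1/2}$ and completes the proof. \qed

\subsection*{Proof of Theorem~\ref{thm:div}}
Here $\Sigma$ is not normalized, and constants may depend on $N$ and $\gamma$. Write $s_t=\hat P_t$. By Lemma~\ref{lem:form},
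\[
G_t=\frac{s_t}{1+s_t},\qquad\frac{1-\gamma}{(1+s_t)^2}\le W_t\le\frac1{\gamma(1+s_t)^2},\qquad e^{-s_t}\le1-L_t=\frac{1+s_tW_t}{1+s_t}\le1.
\]
Let $\mathcal H_t$ be generated by the states and observations up to time $t-1$, and by the algorithm up to the drawing of the indices at time $t-1$. Then $x_{t,j}=c_{t,j}+\sqrt{v_t}\,Z_{t,j}$, where the $Z_{t,j}$ are fresh standard normal variables and $c_{t,j}$, $v_t$ are $\mathcal H_t$-measurable. For $t\ge2$,
\[
\Sigma\le v_t\le\Sigma+A^2\min(1,s_{t-1}/4),\qquad|c_{t,j}-c_{t,1}|\le2A(1-L_{t-1})\sqrt{Ns_{t-1}}\le C.
\]
We show that the conditional probability of divergence given $\mathcal H_t$ is bounded below by a positive constant. L\'evy's zero-one law then gives the theorem.

Fix a time $t\ge2$ and relabel it $0$. Let $\zeta_k$ be the empirical variance of $(Z_{k,j})_{j\le N}$. These variables are independent and identically distributed, with mean less than one. Define
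\[
\bar s_0=s_0,\qquad\bar s_k=(\Sigma+A^2\bar s_{k-1}/4)\,\zeta_k,
\]
and choose $\beta$ with $\Sigma/(1-A^2/4)<\beta<\log A$. This affine recursion contracts in mean. It has an ergodic stationary solution with mean less than $\beta$, and every solution approaches it almost surely. Hence $\limsup k^{-1}\sum_{i\le k}\bar s_i<\beta$ almost surely. Also, $\bar s_k$ is increasing in $s_0$, and the conditional laws of $s_0$ given $\mathcal H_0$ are uniformly tight.

For a constant $\Lambda$, let $\mathcal B_k$ be the event that for all $i\le k$,
\[
\sum_{l\le i}\bar s_l\le\Lambda+\beta i,\qquad\max_j|Z_{i,j}|+|\epsilon_i|+|\xi_i|1_{\{i\ge1\}}\le\Lambda(1+i),\qquad\min_{j\ne l}|x_{i,j}-x_{i,l}|\ge\frac1{\Lambda(1+i)^2}.
\]
Since $v_i\ge\Sigma$, the last condition fails at time $i$ with probability at most $C/\{\Lambda(1+i)^2\}$. We can therefore fix $\Lambda$ such that $\PR(\bigcap_k\mathcal B_k\mid\mathcal H_0,x_0)\ge3/4$.

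Say that the ensemble \emph{collapses} at time $i$ if all indices drawn at that time are equal. Let $D_i=c_{i,1}-x_i$. Suppose that $\mathcal B_k$ holds and that the ensemble collapses at times $0,\dots,k-1$. Then $s_i=v_i\zeta_i\le\bar s_i$ for $1\le i\le k$. For $i<k$,
\[
D_{i+1}=A(1-L_i)(x_{i,I(1)}-x_i)+AL_i\epsilon_i-\xi_{i+1},
\]
and hence $|D_{i+1}|\ge Ae^{-s_i}|D_i|-C(1+i)$. Put $\theta=\log A-\beta>0$. The products $\Pi_i=\prod_{l<i}Ae^{-s_l}$ satisfy $\Pi_i\ge e^{-\Lambda+\theta i}$. Dividing by $\Pi_{i+1}$ and summing gives $|D_k|\ge(|D_0|-C)\Pi_k$. So if $|D_0|\ge M$ for a large constant $M$, then
\begin{equation}\label{eq:escape}
|D_k|\ge\tfrac12Me^{-\Lambda+\theta k}.
\end{equation}

For large $M$, the residuals $y_k-x_{k,j}$ then have a common sign and modulus at least $|D_k|/2$. Their squares differ pairwise by at least $|D_k|/\{\Lambda(1+k)^2\}$. Also $W_k\ge(1+k)^{-2}/C$. So every weight except the largest is at most $\exp\{-Me^{\theta k}/(C(1+k)^4)\}$. On $\{|D_0|\ge M\}$, the conditional probability that $\mathcal B_k$ holds and that $k$ is the first time without a collapse is therefore at most
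\[
N^2\exp\{-Me^{\theta k}/(C(1+k)^4)\}.
\]
Choose $M$ so large that the sum over $k\ge0$ is at most $1/4$. Given $\mathcal H_0$ and $x_0$ with $|D_0|\ge M$, the events $\mathcal B_k$ and the bound \eqref{eq:escape} then hold for all $k$ with probability at least $1/2$. On that event $\min_j|x_{k,j}-x_k|$ grows at exponential rate at least $\theta$.

Finally, given $\mathcal H_0$, the variable $D_0$ is normal with variance $\Sigma$. Hence $\PR(|D_0|\ge M\mid\mathcal H_0)\ge\PR(|\xi_0|\ge M)>0$, which is the required lower bound. \qed

\end{document}
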